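# Limits of Exact Semidefinite Convexification for the Expansion Planning Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Global solvers for the expansion planning of gas and water networks convexify the potential loss function $y\,\mathrm{sgn}(x)|x|^\alpha$, $\alpha>1$, one pipe at a time. A tighter relaxation convexifies all pipes at once over the flow polytope. We ask on which networks this simultaneous hull has an exact semidefinite representation, of any size, for all demands and bounds. For $\alpha=2$ and networks of maximum degree three, this holds if and only if every block has circuit rank at most three or, after merging pipes in series, is a ring with three looped sections and one plain section. Without the degree bound, we decide all blocks except those that reduce to two nodes or to one explicit family on three nodes. Two further thresholds hold when pipes may be subdivided by demand nodes. For rational noninteger $\alpha$, the simultaneous hull is always representable if and only if the network is a cactus. For rational $\alpha$, the convex hull of the feasible set is always representable if and only if the network has at most one cycle.

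**Keywords** Simultaneous convexification · Spectrahedral shadows · Graph minors · Expansion planning of energy networks

**Mathematics Subject Classification** 90C26 · 90C22 · 90C35 · 14P10

## 1 Introduction

Operators of gas and water networks add capacity by laying new pipes next to existing ones. Finding the cheapest expansion is a nonconvex problem (see Sect. 2), and the performance of a global solver on it depends on the strength of its convex relaxations.

Lenz and Serrano [12] derived the envelopes of the potential loss function of a single pipe and showed that they speed up the solver SCIP considerably. They use the circuit rank of a network as a measure of difficulty, and they propose the simultaneous convexification of several constraints as the next step. The end point of that program is the *simultaneous hull*, which convexifies the loss functions of all pipes together over the polytope of flows.

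The goal of this paper is to determine how far this program can be carried out with conic optimization. The hull for a single pipe has a closed form. For a network, we only ask for a description by linear matrix inequalities, with any finite number of auxiliary variables. This covers all linear, second-order cone and semidefinite extended formulations. It turns out that even such a description fails to exist beyond small thresholds for the circuit rank.

**Contributions**

(i) For $\alpha=2$ and maximum degree three, the simultaneous hull is semidefinite representable for all data if and only if every block has circuit rank at most three or reduces to one exceptional ring of circuit rank four (Corollary 4.1). For example, a ring with three looped sections always has an exact formulation. A ring with four looped sections and a ladder with four meshes do not. For arbitrary degrees, we decide every block whose reduction has at least three nodes, apart from one family on three nodes (Theorem 4.1).

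(ii) Let $\alpha$ be rational and not an integer, such as the Hazen–Williams exponent $1.852$. Then the simultaneous hull is representable for all subdivisions of a network and all data if and only if every block has circuit rank at most one (Theorem 5.1).

(iii) Let $\alpha$ be rational. Then the convex hull of the feasible set is representable for all subdivisions and all data if and only if the whole network has circuit rank at most one (Theorem 6.1).

The new content lies in the negative statements and in the exceptional ring. The other positive statements follow quickly from [2] and [16]. Our negative results exclude formulations of every size, whereas the positive ones may yield formulations of exponential size.

**Outline** Section 2 introduces the model and the two hulls. Section 3 collects results on semidefinite representations. Section 4 treats $\alpha=2$, Sect. 5 treats fractional exponents, and Sect. 6 treats the convex hull of the feasible set. Section 7 concludes.

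## 2 Expansion Planning Problem

*Model formulation* We use the split-pipe model of [11, 12]. Let $G=(V,A)$ be a connected directed graph without self-loops, possibly with parallel arcs. Each pipe $a$ has a flow $x_a$, a resistance $y_a$ and a cost $c_a$ per unit of its length $L_a$. Each node $v$ has a potential $\pi_v$ and a given demand $b_v$. With convex piecewise linear functions $\psi_a\ge0$, the problem is to minimize $\sum_a L_ac_a$ subject to

$$\pi_v-\pi_w=y_a\,\mathrm{sgn}(x_a)|x_a|^\alpha\qquad\forall a=(v,w)\in A,\tag{1a}$$

$$c_a\ge\psi_a(y_a)\qquad\forall a\in A,\tag{1b}$$

$$\sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b_v\qquad\forall v\in V,\tag{1c}$$

$$\underline x\le x\le\bar x,\qquad \underline y\le y\le\bar y,\qquad\underline\pi\le\pi\le\bar\pi.\tag{1d}$$

The *data* consist of the demands, the costs and the bounds. All bounds are finite, with $\underline y>0$ and $\underline\pi\ge0$. Otherwise they are arbitrary, since branching and bound tightening produce arbitrary boxes.

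*The two hulls* The *flow polytope* $P$ consists of all $x\in[\underline x,\bar x]$ that satisfy (1c). The *simultaneous hull* is

$$\mathcal K=\operatorname{conv}\{(x,y,z)\mid x\in P,\ y\in[\underline y,\bar y],\ z_a=y_a\,\mathrm{sgn}(x_a)|x_a|^\alpha\ \ \forall a\in A\}.$$

Replacing (1a) by $(x,y,z)\in\mathcal K$ and $z_a=\pi_v-\pi_w$ gives a convex relaxation that implies all envelope inequalities for single pipes. We write $\mathcal F$ for the convex hull of the feasible set of (1). Minimizing over $\mathcal F$ gives the exact optimal value.

**Remark 2.1** Some of our examples fix a variable through equal bounds. This is only a convenience. If such an interval is widened on one side, the old hull is the intersection of the new hull with a hyperplane, so the new hull is not representable either.

*Graph terminology* Cycles, cuts and minors refer to the underlying undirected multigraph. A *cut* is the set of all arcs between a node set and its complement. A *block* is a maximal connected subgraph without a cut node. The *circuit rank* of a connected graph is $|A|-|V|+1$, and it bounds the dimension of $P$. A *cactus* is a graph whose blocks have circuit rank at most one.

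Finally, several relaxations for such networks go beyond the envelopes of [12]. Borraz-Sánchez et al. [6] use a second-order cone relaxation with binary flow directions. Okumusoglu and Kocuk [14] derive convex hulls of substructures of gas networks. Liers et al. [13] convexify the three loss functions at a junction simultaneously. Dey and Kocuk [7] study a junction whose flows range over a simplex. For that set and $\alpha=2$, an exact semidefinite description follows from the work of Blekherman et al. [3]. We know of no earlier result that decides semidefinite representability of $\mathcal K$ or $\mathcal F$ in terms of the network.

## 3 Preliminaries on Semidefinite Representations

Scheiderer [17] showed that convex semialgebraic sets need not be semidefinite representable. Bodirsky et al. [5] proved the same for the copositive cone of order five. These examples do not directly settle our question. For $\alpha=2$, the set $\mathcal K$ records only one square per pipe, and a projection of a nonrepresentable set can be representable. Positive results for sparse quadratic problems are given in [10, 18].

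**Definition 3.1** A set is *semidefinite representable*, or a *shadow*, if it has the form $\{p\mid \exists w:\ M(p,w)\succeq0\}$ for an affine map $M$ into the real symmetric matrices of some order.

Shadows are closed under products, finite intersections, affine images and Minkowski sums. The convex hull of finitely many bounded shadows is a shadow [9]. We use standard facts on semialgebraic functions from [4], together with the following four theorems.

**Theorem 3.1** [2] *If $P$ is a polytope of dimension at most three, then $\operatorname{conv}\{(x,xx^T)\mid x\in P\}$ is a shadow.*

**Theorem 3.2** [16] *The convex hull of a compact semialgebraic set of dimension at most one is a shadow.*

**Theorem 3.3** (Abhyankar–Jung, see [15]) *Consider a monic univariate polynomial whose coefficients are holomorphic in $(t,v_1,\dots,v_n)$ near $0$. Suppose that its discriminant is a monomial in $v$ times a holomorphic function that does not vanish at $0$. Then, for some integer $N\ge1$, its roots are convergent power series in $t,v_1^{1/N},\dots,v_n^{1/N}$.*

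**Theorem 3.4** [1, Theorem 3.2] *There is a nonnegative polynomial of degree six of the form $p_1(\xi_1)+p_2(\xi_2)+c\,\xi_1\xi_2$ that is not a sum of squares of polynomials.*

For a space $U$ of functions, let $\Sigma U^2$ be the set of sums of squares of its elements. The next lemma is a form of Scheiderer's criterion [17], see also Fawzi [8].

**Lemma 3.1** *Let $\phi:X\to\mathbb R^d$ be semialgebraic, and suppose that $\operatorname{conv}\phi(X)$ is a shadow. Then there is a finite-dimensional space $U$ of semialgebraic functions on $X$ such that $\ell\circ\phi\in\Sigma U^2$ for every affine function $\ell$ that is nonnegative on $\phi(X)$.*

**Proof** Take $M$ as in Definition 3.1. Restrict $(p,w)$ to the affine hull of the solution set, and restrict $M$ to its range at a relative interior point. The inequality is now strictly feasible. By strong duality, $\ell(p)=\langle Y,M(p,w)\rangle+c$ with $Y\succeq0$ and $c\ge0$.

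Choose $w(x)$ semialgebraically so that $M(x):=M(\phi(x),w(x))\succeq0$. Then $\ell(\phi(x))=\|Y^{1/2}M(x)^{1/2}\|_F^2+c$. Let $U$ be spanned by $1$ and the entries of $M(x)^{1/2}$. ∎

We apply this criterion to a family of valid inequalities and pass to a limit.

**Lemma 3.2** *Let $U$ be a finite-dimensional space of functions on $X$, and let $\mathcal R$ be a vector space of functions on a set $\Omega$. For each $\xi\in\Omega$ and all small $\varepsilon>0$, let $x(\varepsilon,\xi)\in X$. Assume that every $u\in U$ has an expansion*

$$u(x(\varepsilon,\xi))=\sum_{n\ge n_0}u_n(\xi)\,\varepsilon^n,\qquad u_n\in\mathcal R,$$

*which holds for $\varepsilon$ below a bound depending on $\xi$. If $q_\varepsilon\in\Sigma U^2$ and $q_\varepsilon(x(\varepsilon,\xi))\to p(\xi)$ for every $\xi$ as $\varepsilon\to0$, then $p$ is a sum of squares of elements of $\mathcal R$.*

**Proof** Let $\mathbf u(\varepsilon,\xi)\in\mathbb R^k$ list the values of a basis of $U$ at $x(\varepsilon,\xi)$. Regard the $\mathbf u(\cdot,\xi)$ as vectors over the field of convergent Laurent series, and let $m$ be the dimension of their span. Fix $m$ coordinates that are independent on this span. The orders in $\varepsilon$ of the corresponding $m\times m$ minors are bounded below, so we can choose $\xi_1,\dots,\xi_m$ whose minor has least order. Cramer's rule gives

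$$\mathbf u(\varepsilon,\xi)=\sum_{l=1}^m\beta_l(\varepsilon,\xi)\,\mathbf u(\varepsilon,\xi_l),$$

where no $\beta_l$ has a pole at $\varepsilon=0$. Each $\beta_l$ is a linear combination of the entries of $\mathbf u(\cdot,\xi)$, with Laurent series independent of $\xi$ as coefficients. Hence $\beta_l(0,\cdot)\in\mathcal R$.

Write $q_\varepsilon(x(\varepsilon,\xi))=\|Y_\varepsilon\mathbf u(\varepsilon,\xi)\|^2$ with a $k\times k$ matrix $Y_\varepsilon$. The vectors $Y_\varepsilon\mathbf u(\varepsilon,\xi_l)$ remain bounded, so they converge to vectors $a_l$ along some sequence $\varepsilon\to0$. Thus $p=\|\sum_l\beta_l(0,\cdot)\,a_l\|^2$. ∎

## 4 The Simultaneous Hull for $\alpha=2$

In this section $\alpha=2$. We call a graph *tame* if $\mathcal K$ is a shadow for all data. This definition makes sense for any directed graph.

### 4.1 Problem Reduction by Using Minors

Let $Q(P)=\operatorname{conv}\{(x,(x_a^2)_{a\in A})\mid x\in P\}$. Two arcs of a block are *in series* if they form a cut.

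**Proposition 4.1**

(a) *A graph is tame if and only if $Q(P)$ is a shadow for each of its flow polytopes $P$. In particular, tameness does not depend on the orientation.*

(b) *Minors of tame graphs are tame.*

(c) *If the arc $a$ is in series with another arc, then $G$ is tame if and only if $G/a$ is tame.*

(d) *A graph is tame if and only if all its blocks are tame.*

**Proof** (a) For fixed $x$, the point $(x,y,z)$ is affine in $y$. So we may restrict $y$ to the vertices of its box. The intersection of $P$ with an orthant is again a flow polytope $P'$. Hence $\mathcal K$ is the convex hull of finitely many affine images of sets $Q(P')$. Conversely, translating $P$ gives a flow polytope and changes $Q(P)$ by an affine isomorphism. If $P$ lies in the positive orthant and $y$ is fixed to one, then $\mathcal K$ is a copy of $Q(P)$.

(b) To delete an arc, fix its flow to zero. To contract an arc, give it redundant bounds and project out its coordinates.

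(c) If $\{a,a'\}$ is a cut, then $x_a=\pm x_{a'}+\text{const}$ on $P$. The bounds on $x_a$ can be moved to $x_{a'}$, and $x_a$ and $x_a^2$ are affine in $(x_{a'},x_{a'}^2)$. So $Q(P)$ is an affine image of the corresponding set for $G/a$. The converse is (b).

(d) A nonempty flow polytope is a product of flow polytopes of the blocks, and $Q(P)$ is the corresponding product. The converse is again (b). ∎

A *reduction* of a block of circuit rank at least two is obtained by contracting one arc of a series pair for as long as such a pair exists. It is a 3-edge-connected block of the same circuit rank. For $k\ge3$, let $R(m_1,\dots,m_k)$ be the ring on $k$ nodes whose $i$-th section consists of $m_i$ parallel arcs.

### 4.2 Tame Blocks

By Theorem 3.1, every block of circuit rank at most three is tame. We now treat $R(2,2,2,1)$, which has circuit rank four.

Let $\sigma$ be the flow on its single arc. Given $\sigma$, each pair of parallel arcs has one degree of freedom, with bounds that are piecewise affine in $\sigma$. We cut $P$ at the breakpoints. Each piece of dimension four then has the form

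$$P'=\{\sigma_0,\sigma_1,g_1,h_1,g_2,h_2,g_3,h_3\ge0\},\qquad\sigma_0+\sigma_1=1,\qquad g_i+h_i=w_i.\tag{2}$$

Here, $\sigma_0,\sigma_1,g_1,g_2,g_3$ form a basis of the space $\Lambda$ of affine functions, and each $w_i$ is a nonzero nonnegative combination of $\sigma_0$ and $\sigma_1$. We call the eight functions in (2) *slacks*. Every arc flow lies in one of the spaces $\operatorname{span}(\sigma_0,\sigma_1,g_i)$.

The next lemma is the main step. Without the upper bounds $h_i\ge0$, it would be close to the known result on copositive matrices whose graph consists of three triangles with a common edge [18].

**Lemma 4.1** *Let $\langle\cdot,\cdot\rangle$ be an inner product on $\Lambda$ that is positive on all pairs of slacks. Then there is a finitely supported nonnegative measure $\nu$ on $P'$ such that, for all $f\in\Lambda$ and all $i,k$,*

$$\int\sigma_kf\,d\nu=\langle\sigma_k,f\rangle,\qquad\int g_i^2\,d\nu\le\langle g_i,g_i\rangle .$$

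**Proof** Let $E=\operatorname{span}(\sigma_0,\sigma_1)$, and denote the orthogonal projection onto $E$ by a hat. Write $g_i=\hat g_i+r_i$ and $h_i=\hat h_i-r_i$ with $r_i\perp E$.

We measure signed angles in the plane $E$ from the vector $1$. Every projected slack has a positive product with $1$ and with each $w_j$. So its angle lies in $(-\pi/2,\pi/2)$ and differs from $\angle w_j$ by less than $\pi/2$. Exchanging $g_i$ and $h_i$ does not affect the claim, because $h_i^2-g_i^2=w_i(w_i-2g_i)$. We may therefore assume

$$\angle\hat h_i\le\angle w_i\le\angle\hat g_i .$$

It follows that $\langle\hat g_i,\hat g_j\rangle>0$ and $\langle\hat h_i,\hat h_j\rangle>0$. It also follows that $\gamma_{ij}:=\langle\hat g_i,\hat h_j\rangle$ is negative if and only if $\angle\hat g_i-\angle\hat h_j>\pi/2$. In this case we write $i\succ j$. Since $\gamma_{jj}=\langle g_j,h_j\rangle+\|r_j\|^2>0$, we have $\angle\hat g_j-\angle\hat h_j<\pi/2$. Hence $\succ$ is irreflexive and transitive.

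The residuals satisfy

$$\langle r_i,r_j\rangle\le\gamma_{ij}\qquad\text{for all }i,j.\tag{3}$$

Among all triples in $E^\perp$ that satisfy (3) and in which no vector is longer than the original one, choose a triple that minimizes $\sum_i\|r_i\|^2$. From now on, $r_i$ denotes the new residual, and $g_i$ and $h_i$ denote the vectors $\hat g_i+r_i$ and $\hat h_i-r_i$. They are the images of the original slacks under a linear map $T$ that fixes $E$. Products with $E$ are unchanged, no slack has become longer, and (3) says that $\langle g_i,h_j\rangle\ge0$.

Call a vector *feasible* if it has a nonnegative product with all eight slack vectors. It suffices to find an orthonormal basis of their span that consists of feasible vectors. Indeed, for feasible $v$, the functional $f\mapsto\langle v,Tf\rangle$ is nonnegative on the slacks, so it equals $f\mapsto\mu_vf(p_v)$ with $\mu_v\ge0$ and $p_v\in P'$. The measure with masses $\mu_v^2$ at the points $p_v$ satisfies $\int ff'\,d\nu=\langle Tf,Tf'\rangle$, which gives the claim.

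Call a pair $i\ne j$ *tight* if $\langle r_i,r_j\rangle=\min\{\gamma_{ij},\gamma_{ji}\}$. Each $r_i$ is the shortest vector that satisfies the linear constraints (3) with the other two residuals. Therefore

$$r_i=-\sum_{j\ne i}N_{ij}r_j,\qquad N_{ij}\ge0,\qquad N_{ij}>0\text{ only if }\{i,j\}\text{ is tight}.\tag{4}$$

In particular, the residuals span a space of dimension at most two.

*Case of dimension zero.* All slack vectors lie in $E$ and have pairwise nonnegative products. So they lie in a quadrant, and its two edges give the basis.

*Case of dimension two.* By (4), any two residuals are independent. Hence all $N_{ij}$ are positive, all pairs are tight, and $\sum_i\rho_ir_i=0$ for some $\rho_i>0$. Every residual has a negative product with another one, so at least two of the three products are negative.

Orient each pair as $i\to j$ in such a way that $\langle r_i,r_j\rangle=\gamma_{ij}$. If this gave a directed cycle, two consecutive arcs would satisfy $i\succ j\succ k$. Then $\gamma_{ik}<0\le\gamma_{ki}$, contradicting $k\to i$. After renumbering, we thus have

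$$g_1\perp h_2,\qquad g_1\perp h_3,\qquad g_2\perp h_3.$$

The vector $g_1$ is feasible, since $\langle g_1,g_j\rangle=\langle g_1,w_j\rangle>0$ for $j=2,3$. Likewise $h_3$ is feasible. The orthogonal complement of $g_1$ and $h_3$ in the span of the slack vectors is a plane. Denote the projection onto it by a prime. Then $\langle g_2',h_2'\rangle=\langle g_2,h_2\rangle\ge0$.

The vectors

$$\eta=\rho_1g_1+\rho_2g_2-\rho_3h_3,\qquad\zeta=\rho_2h_2+\rho_3h_3-\rho_1g_1$$

lie in $E$. Neither lies in $\operatorname{cone}(\sigma_0,\sigma_1)$, because $\langle\eta,h_3\rangle<0$ and $\langle\zeta,g_1\rangle<0$. Their sum $\rho_2w_2$ is a nonzero element of this cone. Up to the order of the basis $\sigma_0,\sigma_1$, their coordinates are therefore $(a_1,-b_1)$ and $(-b_2,a_2)$, where all four numbers are positive and $a_1a_2>b_1b_2$. This implies $\sigma_0,\sigma_1\in\operatorname{cone}(\eta,\zeta)$.

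Projecting gives $\sigma_0',\sigma_1'\in\operatorname{cone}(g_2',h_2')$. The same follows for $h_1'=w_1'$ and $g_3'=w_3'$. So all projected slacks lie in a quadrant. Its edges, together with $g_1$ and $h_3$, give the basis.

*Case of dimension one.* By (4), every nonzero residual has a tight partner pointing in the opposite direction. One of the two directions is taken by a single residual, say $r_3$. Let $J=\{j\ne3\mid r_j\ne0\}$. Each $j\in J$ is tight with $3$ and comparable to $3$. If $J=\{1,2\}$, then $1$ and $2$ are incomparable, since $\langle r_1,r_2\rangle>0$. So the elements of $J$ are all above $3$ or all below $3$. By reversing the angles and exchanging each $g_i$ with $h_i$, we may assume that they are above. Then $g_j\perp h_3$ for $j\in J$.

The vector $h_3$ is feasible, because $\langle h_3,h_j\rangle$ equals $\langle h_3,w_j\rangle$ if $j\in J$ and equals $\langle\hat h_3,\hat h_j\rangle$ if $r_j=0$. Each $g_j$ with $j\in J$ is feasible, because $\langle g_j,g_3\rangle=\langle g_j,w_3\rangle$ and $\langle r_1,r_2\rangle\ge0$.

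Let $\theta=\angle\hat h_3$. For $j\in J$, there is $\rho_j>0$ with $\eta_j:=g_j-\rho_jh_3\in E$. As $\eta_j=\hat g_j-\rho_j\hat h_3$, its angle lies in $(\theta+\pi/2,\theta+\pi)$. Renumber so that $1\in J$ and $\eta_1$ has the largest of these angles.

Let $v\ne0$ be orthogonal to $g_1$ and $h_3$ in the three-dimensional span of the slack vectors. Then $v\perp\eta_1$, and we choose its sign so that it has a nonnegative product with all vectors of $E$ whose angle lies in $[\theta,\angle\eta_1]$. A slack vector in $E$ has nonnegative products with $g_1$ and $h_3$, so its angle lies in $[\theta,\theta+\pi/2]$. The same holds for each $w_j$. Hence $v$ has a nonnegative product with these vectors, and also with $h_1=w_1-g_1$ and $g_3=w_3-h_3$.

It remains to check $g_2$ and $h_2$ when $2\in J$. The angles give $\eta_2=a\eta_1+a'w_2$ with $a,a'\ge0$. Modulo $h_3$, we obtain

$$g_2\equiv ag_1+a'w_2,\qquad h_2\equiv(1-a')w_2-ag_1 .$$

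Now $\langle h_2,g_1\rangle\ge0$ forces $a'\le1$. Thus $v$ is feasible, and $g_1,h_3,v$ give the basis. ∎

**Proposition 4.2** *The rings $R(2,2,2,1)$ and $R(2,2,2)$ are tame.*

**Proof** The second ring is a minor of the first. For the first, Theorem 3.1 handles the pieces of dimension at most three. For a piece (2), let $\phi$ list the products $\sigma_k\sigma_l$, $\sigma_kg_i$ and $g_i^2$. The set $Q(P')$ is a linear image of $S=\operatorname{conv}\phi(P')$. We write $S$ as an intersection of four shadows.

Consider the positive semidefinite forms on $\Lambda$ that are nonnegative on pairs of slacks and satisfy $\langle1,1\rangle=1$. Let $S_0$ be the set of their vectors $(\langle\sigma_k,\sigma_l\rangle,\langle\sigma_k,g_i\rangle,\langle g_i,g_i\rangle)$. For $i=1,2,3$, let $S_i$ be obtained from $\operatorname{conv}\phi(P'\cap\{g_ih_i=0\})$ by allowing the coordinate $g_i^2$ to decrease. These sets are shadows, the last three by Theorem 3.1.

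Point evaluations show that $S\subseteq S_0$. Along a chord of $P'$ on which only $g_i$ and $h_i$ vary, $g_i^2$ is convex and all other coordinates of $\phi$ are affine. So $S\subseteq S_i$ as well.

Now take a linear function. If its coefficient of some $g_i^2$ is nonpositive, it has the same minimum over $S_i$ as over $S$. Otherwise it has the same minimum over $S_0$ as over $S$. This follows from Lemma 4.1, because the forms allowed there are dense, as one sees by mixing with the uniform distribution on $P'$. Since $S$ is compact and convex, $S=S_0\cap S_1\cap S_2\cap S_3$. ∎

### 4.3 A Polynomial without a Certificate

Let $\ell=1+\xi_1-\xi_2$ and $\ell'=1+\xi_4-\xi_3$. We consider the polynomials

$$p=\ell^2+\ell'^2-1+2\sum_{i\in\{1,2\}}\ \sum_{j\in\{3,4\}}a_{ij}\xi_i\xi_j,\qquad a_{ij}\ge0,\quad a_{23}\ge1,\quad a_{14}<1.\tag{5}$$

They are relatives of the Horn form. When only $a_{23}$ is nonzero, their sparsity pattern is the fan studied in [18]. The use of trinomials below follows the argument for the Horn form in [5, Example 3.4].

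**Lemma 4.2** *The polynomial (5) is nonnegative on $\mathbb R^4_{\ge0}$. For no $N\ge1$ is it a sum of squares of real polynomials in $\xi_1^{\pm1/N},\dots,\xi_4^{\pm1/N}$.*

**Proof** For $\xi\ge0$, put $u=\min\{\xi_2,1\}$ and $v=\min\{\xi_3,1\}$. Then

$$p\ge(1-u)^2+(1-v)^2-1+2uv=(1-u-v)^2\ge0.$$

Suppose that $p=\|F\|^2$ for a vector $F$ of such polynomials. Extreme terms cannot cancel in a sum of squares. So all terms of $F$ have nonnegative exponents and total degree at most one. After a rotation, $F(0)$ is the first unit vector $\mathbf e$.

The polynomial $1+z_1^N-z_2^N$ is irreducible and has infinitely many positive zeros. By Bézout's theorem, we have:

(∗) A polynomial in $\xi_1^{1/N},\xi_2^{1/N}$ of degree at most one in $\xi$ that vanishes on the positive zeros of $\ell$ is a constant multiple of $\ell$.

Hence $F=\ell\,\mathbf e$ when $\xi_3=\xi_4=0$. By symmetry, $F=\ell'\mathbf e$ when $\xi_1=\xi_2=0$.

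Call the degree of a term in $(\xi_3,\xi_4)$ its *order*. All terms of $H=F-\ell\,\mathbf e$ have positive order, and all terms of

$$2\ell H_1+\|H\|^2=p-\ell^2$$

have order at least one. Suppose that $H_1$ has a term of order less than one. Then the parts of lowest order of $2\ell H_1$ and of $\|H\|^2$ must cancel. So the part of lowest order of $H$ vanishes where $\ell=0$. Its coefficients with respect to the monomials in $\xi_3,\xi_4$ have degree less than one, so they are zero by (∗). This is a contradiction.

Thus all terms of $H_1$ have order one, and $H_1$ does not depend on $\xi_1,\xi_2$. Setting $\xi_1=\xi_2=0$ shows that $F_1=\ell+\ell'-1$. At $\xi=(1,0,0,1)$, we obtain $9=F_1^2\le p=7+2a_{14}<9$. ∎

### 4.4 Six Networks That Are Not Tame

Let $K_4^+$ be the complete graph $K_4$ with one arc doubled. The graphs $D$ and $D'$ consist of two adjacent nodes and two further nodes. Each further node is joined by a single arc to one of the adjacent nodes and by a double arc to the other. In $D$ the two double arcs meet, and in $D'$ they do not.

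**Proposition 4.3** *None of $D$, $D'$, $K_4^+$, $R(3,3,1)$, $R(3,2,2)$ and $R(2,2,2,2)$ is tame.*

**Proof** *Step 1: The flows.* Let $b=0$. Take three nodes $n_1,n_2,n_3$, and let the arcs $(n_1,n_2)$, $(n_2,n_1)$ and $(n_2,n_3)$ carry the flows $s_1$, $s_2$ and $s_3$. A fourth arc with flow $s_4$ is $(n_3,n_2)$ in variant A and $(n_3,n_1)$ in variant B. The net inflows from these arcs into $n_1,n_2,n_3$ are $\lambda_1,-\lambda_2,\lambda_3$, where

$$\lambda_1=\begin{cases}s_2-s_1&\text{in variant A},\\ s_2-s_1+s_4&\text{in variant B},\end{cases}\qquad\lambda_3=s_3-s_4,\qquad\lambda_2=\lambda_1+\lambda_3 .$$

We complete the network in one of two ways.

| Added arcs | Their flows | Variant A | Variant B |
|---|---|---|---|
| A star with a new center | $\lambda_1,\ \lambda_2,\ \lambda_3$ | $D$ | $K_4^+$ |
| A triangle | $t-\lambda_1,\ t+\lambda_3,\ t$ | $R(3,3,1)$ | $R(3,2,2)$ |

The graph $D'$ arises from $D$ by exchanging the single and the double arc at $n_3$, and it has the same seven flows. In $R(2,2,2,2)$, the $k$-th pair carries $s_k$ and $t-s_k$.

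Give the flows $s_k$ the bounds $[0,1]$, and give all other flows the bounds $[-4,4]$. In the coordinates $(t,s)$, we then have

$$[-1,1]\times[0,1]^4\subseteq P\subseteq\mathbb R\times\mathbb R^4_{\ge0}.$$

For $D$, $D'$ and $K_4^+$, the variable $t$ is a dummy. Suppose that $Q(P)$ is a shadow, and take $U$ from Lemma 3.1.

*Step 2: Expanding the functions in $U$.* There is a nonzero polynomial $\Delta(t,s)$ with the following property. Outside its zero set, each function $u$ of a basis of $U$ is continuous and is a root of a polynomial over $\mathbb R[t,s]$ whose leading coefficient and discriminant divide $\Delta$. Fix an integer $M>\deg\Delta$ and substitute

$$s_3=v_1,\qquad s_2=s_3^Mv_2,\qquad s_1=s_2^Mv_3,\qquad s_4=s_1^Mv_4 .$$

Among the monomials $s^m$ of $\Delta$, take the one for which $(m_4,m_1,m_2,m_3)$ is lexicographically least. After the substitution, it divides all the others. Choose $t_0\in(-1,1)$ at which its coefficient does not vanish. Near $(t_0,0)$, the polynomial $\Delta$ is then a monomial in $v$ times a unit, and so is each of its factors.

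We apply Theorem 3.3 to the product of $u$ and the leading coefficient of its polynomial. For $t$ near $t_0$ and small $v>0$, the roots are distinct and $u$ is continuous, so $u$ follows a single root. Thus there is a common $N$ such that, on this region, every $u\in U$ is a convergent power series in $t-t_0$ and $v^{1/N}$, divided by a monomial in $v$. Taking real parts, we may assume that the coefficients are real.

Now put

$$e_3=\varepsilon^N,\qquad e_2=e_3^M\varepsilon^N,\qquad e_1=e_2^M\varepsilon^N,\qquad e_4=e_1^M\varepsilon^N,$$

so that $e_3\gg e_2\gg e_1\gg e_4$ as $\varepsilon\to0$. For $\xi\in\mathbb R^4_{>0}$, we consider curves

$$s_k=e_k\xi_k,\qquad t=t_0+t^*(\varepsilon,\xi),\tag{6}$$

where $t^*$ is linear in $\xi$, with coefficients that are analytic in $\varepsilon$ and vanish at $0$. Along (6), each $v_k^{1/N}$ is $\varepsilon$ times a monomial in $\xi^{\pm1/N}$. So the expansions required in Lemma 3.2 exist, with $\mathcal R$ the space of polynomials in $\xi^{\pm1/N}$.

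*Step 3: Valid inequalities.* Let $W$ be spanned by $1$, the arc flows and their squares. Write $\xi_k=s_k/e_k$ and $\tau=t-t_0$. We first find in $W$ a function of the form

$$\kappa\,(\tau-t^*)^2+\Phi_\varepsilon(\xi),\qquad\kappa\ge0.\tag{7}$$

Here $t^*$ must be as in (6), and $\Phi_\varepsilon$ must be a quadratic form whose mixed terms converge to those of a polynomial (5).

Let $d_1=e_1e_2$, $d_2=e_2e_3$ and $d_3=e_3e_4$. For the first five networks, take

$$\Phi_\varepsilon=\lambda_1^2/d_1+\lambda_2^2/d_2+\lambda_3^2/d_3 .$$

In both variants, its mixed terms converge to $-2\xi_1\xi_2+2\xi_2\xi_3-2\xi_3\xi_4$. These are the mixed terms of (5) with $a_{23}=1$ and all other $a_{ij}=0$. For $D$, $D'$ and $K_4^+$, we have $\Phi_\varepsilon\in W$, and we take $\kappa=0$ and $t^*=0$. For the two triangles, put $d=d_1+d_2+d_3$ and $t^*=(d_3\lambda_1-d_1\lambda_3)/d$, and use the identity

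$$\frac{d}{d_1d_2d_3}\Big[d_3(\tau-\lambda_1)^2+d_1(\tau+\lambda_3)^2+d_2\tau^2\Big]=\frac{d^2}{d_1d_2d_3}(\tau-t^*)^2+\Phi_\varepsilon .$$

For $R(2,2,2,2)$, let $\rho=(\tfrac12,2,-2,-\tfrac12)$, $\beta=\sum_k\rho_k/e_k$ and $t^*=\rho^T\xi/\beta$. Then

$$\sum_k\frac{\beta\rho_k}{e_k}\big[(\tau-s_k)^2-s_k^2\big]=\beta^2(\tau-t^*)^2-(\rho^T\xi)^2 .$$

The mixed terms of $-(\rho^T\xi)^2$ are those of (5) with $a_{13}=a_{24}=1$, $a_{23}=4$ and $a_{14}=\frac14$. In all cases, the coefficients of $t^*$ are rational functions of $\varepsilon$ that tend to zero. So $t^*$ is as required.

Let $p$ be the polynomial (5) obtained in this way. Let $\delta_{ij}\to0$ be the coefficient of $\xi_i\xi_j$ in $\Phi_\varepsilon-p$ for $i<j$, and put $\delta=\sum_{i<j}|\delta_{ij}|$. The functions $1$, $\xi_k$ and $\xi_k^2$ lie in $W$. Adding a combination of them to (7) gives

$$q_\varepsilon=\kappa\,(\tau-t^*)^2+p(\xi)+\sum_{i<j}\delta_{ij}\xi_i\xi_j+\delta\|\xi\|^2\in W.$$

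By Lemma 4.2, $q_\varepsilon$ is nonnegative on $P$, so $q_\varepsilon\in\Sigma U^2$. Along (6), it converges to $p(\xi)$. By Lemma 3.2, $p$ is a sum of squares of elements of $\mathcal R$. This contradicts Lemma 4.2. ∎

### 4.5 The Classification

**Proposition 4.4** *Let $H$ be a 3-edge-connected block with at least three nodes that has none of the six networks of Proposition 4.3 as a minor. Then $H$ is $K_4$, $R(2,2,2,1)$, $R(2,2,2)$ or $R(n,2,1)$ with $n\ge2$.*

**Proof** Suppose first that $H=R(m_1,\dots,m_k)$. At most one $m_i$ equals one. Since $R(2,2,2,2)$ is excluded, either $k=3$, or $k=4$ and one section is a single arc. In the latter case, excluding $R(3,2,2)$ gives $H=R(2,2,2,1)$. For $k=3$, let $m_1\ge m_2\ge m_3$. Excluding $R(3,3,1)$ gives $m_2=2$. If $m_3=2$, excluding $R(3,2,2)$ gives $m_1=2$.

Suppose next that $H\ne K_4$ contains a subdivision of $K_4$. All degrees are at least three, so this is a proper subgraph. As $H$ is a block, some further path joins two distinct nodes of the subdivision and is otherwise disjoint from it. We can contract the subdivision to $K_4$ in such a way that these two nodes stay distinct. This gives the minor $K_4^+$.

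In the remaining case, $H$ has no subdivision of $K_4$, and its underlying simple graph is not a cycle. So two nodes $v,w$ are joined by three internally disjoint paths, at least two of which have inner nodes. The interiors of these paths lie in different components of $H-\{v,w\}$, since a connection between two of them would create a subdivision of $K_4$. Each of these components is joined to both $v$ and $w$, by at least three arcs in total. Contract two of them to nodes and the third path to an arc. This gives $D$ or $D'$ as a minor. ∎

**Theorem 4.1** *Let $\alpha=2$. A network is tame if and only if all its blocks are tame, and every block of circuit rank at most three is tame. Let $B$ be a block of circuit rank at least four with a reduction $H$. Assume that $H$ has at least three nodes and is not of the form $R(n,2,1)$. Then $B$ is tame if and only if $H$ is $R(2,2,2,1)$ or $R(2,2,2)$.*

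**Proof** The first two assertions follow from Proposition 4.1 and Theorem 3.1. By Proposition 4.1(c), $B$ is tame if and only if $H$ is tame. The two rings are tame by Proposition 4.2. Conversely, a tame $H$ has none of the six minors, by Propositions 4.1(b) and 4.3. Since $K_4$ has circuit rank three, Proposition 4.4 leaves only the two rings. ∎

**Corollary 4.1** *Let $\alpha=2$, and let $G$ have maximum degree at most three. Then $\mathcal K$ is a shadow for all data if and only if every block of $G$ has circuit rank at most three or reduces to $R(2,2,2,1)$.*

**Proof** Let $B$ be a block of circuit rank at least four with a reduction $H$. Cuts are closed under symmetric difference. So being equal or in series is an equivalence relation on the arcs of $B$, and $H$ keeps one arc from each class.

Each class contains an arc at a node of degree three. The three arcs at such a node lie in different classes, since otherwise one of them would be a bridge. Replacing them by their representatives gives a cut of $H$. Hence every arc of $H$ lies in a cut with three arcs. For circuit rank at least four, this rules out graphs on two nodes, $R(n,2,1)$ and $R(2,2,2)$. Now apply Theorem 4.1. ∎

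**Remark 4.1** The ladder with four meshes has ten nodes and thirteen pipes, and it reduces to $D$. A ring with four disjoint looped sections has $R(2,2,2,2)$ as a minor. So neither is tame.

## 5 The Simultaneous Hull for Fractional Exponents

For $\alpha=2$, subdividing a pipe does not affect tameness. For a fractional exponent, the flows before and after a demand node give linearly independent loss functions, and this changes the threshold. Let $G^{(8)}$ be obtained from $G$ by replacing every pipe with a path of eight pipes.

The next lemma adapts the local argument of [17] to the polynomial of Theorem 3.4.

**Lemma 5.1** *Let $\phi$ be a semialgebraic map on a neighborhood of $0\in\mathbb R^2$, and let $W$ be spanned by $1$ and the components of $\phi$. Let $\mathcal M$ consist of the monomials $w_1w_2$, $w_1^i$ and $w_2^i$ for $0\le i\le6$. Suppose that there are a constant $C$ and a neighborhood $X_0$ of $0$ such that, for each $w^0\in X_0$ and $m\in\mathcal M$, some $f_m\in W$ satisfies*

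$$|f_m(w)-m(w-w^0)|\le C\|w-w^0\|^7\qquad\forall w\in X_0.\tag{8}$$

*Then $\operatorname{conv}\phi(X)$ is not a shadow for any sufficiently small rectangle $X$ with $0$ in its interior.*

**Proof** The sums of squares of degree at most six form a closed cone. So we can add a small multiple of $\xi_1^6+\xi_2^6$ to the polynomial of Theorem 3.4 and obtain $p=\sum_{m\in\mathcal M}p_mm$ that is not a sum of squares and satisfies $p(\xi)\ge c\|\xi\|^6$ with $c>0$.

For $w^0\in X$ and $0<\varepsilon\le1$, put $q_\varepsilon=\sum_mp_m\varepsilon^{-\deg m}f_m$. With $\xi=(w-w^0)/\varepsilon$ and $C'=C\sum_m|p_m|$, inequality (8) gives

$$|q_\varepsilon(w)-p(\xi)|\le C'\|\xi\|^6\,\|w-w^0\| .$$

Hence $q_\varepsilon\ge0$ on $X$ whenever the diameter of $X$ is at most $c/C'$, regardless of $w^0$. Moreover, $q_\varepsilon(w^0+\varepsilon\xi)\to p(\xi)$ for each $\xi$.

Suppose that $\operatorname{conv}\phi(X)$ is a shadow, and take $U$ from Lemma 3.1. Semialgebraic functions are analytic on a dense open set, so we can choose $w^0$ in the interior of $X$ at which all of $U$ is analytic. By Lemma 3.2, $p$ is a sum of squares of polynomials, which is a contradiction. ∎

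Call a space of univariate analytic functions *rich* if its Taylor polynomials of order six at $0$ comprise all polynomials of degree at most six. This is the nonvanishing of a determinant. It therefore persists at nearby points, with uniformly bounded coefficients, and it yields the estimates (8) for the powers of that variable. It is also preserved by an analytic change of variable with nonzero derivative.

If $\gamma$ is not a nonnegative integer and $\tau_1,\dots,\tau_6$ are distinct and nonzero, then

$$\operatorname{span}\{1,(1+\tau_1t)^\gamma,\dots,(1+\tau_6t)^\gamma\}\ \text{ is rich},\tag{9}$$

because the matrix $\big(\binom\gamma i\tau_j^i\big)_{1\le i,j\le6}$ is a scaled Vandermonde matrix.

**Theorem 5.1** *Let $\alpha>1$ be rational and not an integer. If $G$ is a cactus, then $\mathcal K$ is a shadow for all data. Otherwise, there are data on $G^{(8)}$ for which $\mathcal K$ is not a shadow.*

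**Proof** The set $\mathcal K$ is the product of the simultaneous hulls of the blocks. In a cactus, the flow polytope of a block has dimension at most one. After restricting $y$ to the vertices of its box, Theorem 3.2 applies.

Otherwise, $G^{(8)}$ contains two nodes joined by three internally disjoint paths with at least eight arcs each. Choose pairwise distinct reference flows $x_a^*>0$, define $b$ by (1c), and fix $y$ to one. Fix the flows outside the three paths. The flows on the paths are then $x_a^*\pm t_1$, $x_a^*\pm t_2$ and $x_a^*\pm(t_1+t_2)$, respectively. Choose the remaining bounds so that $P$ corresponds to $t\in[-\delta,\delta]^2$.

By (9) with $\gamma=\alpha$, the constants and the loss functions span rich spaces in $t_1$, in $t_2$ and in $t_1+t_2$. Since $2t_1t_2=(t_1+t_2)^2-t_1^2-t_2^2$, condition (8) holds with $w=t$. Lemma 5.1 applies for small $\delta$. ∎

## 6 The Convex Hull of the Feasible Set

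In $\mathcal F$, the potentials couple different blocks. As a result, any two cycles give an obstruction, even if they are far apart.

**Theorem 6.1** *Let $\alpha>1$ be rational. If $G$ has circuit rank at most one, then $\mathcal F$ is a shadow for all data. Otherwise, there are data on $G^{(8)}$ for which $\mathcal F$ is not a shadow.*

**Proof** For fixed $x$, the feasible $(y,\pi,c)$ form a polyhedron. If it is nonempty, it is the convex hull of its finitely many vertices plus the nonnegative orthant in the coordinates $c$. Let $S$ be the set of all these vertices, together with their $x$. It is bounded and semialgebraic. If the circuit rank is at most one, then $\dim S\le\dim P\le1$. The closure of $S$ is feasible, so $\mathcal F$ is its convex hull plus the orthant. This is a shadow by Theorem 3.2.

Now let the circuit rank be at least two. On $G^{(8)}$, choose pairwise distinct positive potentials $\pi^*$. Choose flows $x^*$ with pairwise distinct nonzero absolute values, directed from higher to lower potential. Define $b$ by (1c) and $y^*>0$ by (1a).

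Fix a spanning tree and two arcs outside it, with fundamental cycles $C_1$ and $C_2$. Let the flows on these two arcs deviate from $x^*$ by $t_1,t_2\in[-\delta,\delta]$. Fix the flows on the other arcs outside the tree, and make the bounds on the tree redundant. Then $x_a=x_a^*\pm t_k$ on arcs that lie only on $C_k$, and $x_a=x_a^*$ on arcs that lie on neither cycle.

If the cycles have no common node, let $T$ be a shortest path between them. Otherwise they meet in a path, and we let $T$ consist of one end node of that path. In both cases, for $k=1,2$, there is an arc $a_k$ that lies only on $C_k$ and has exactly one end in $T$.

Fix $\pi=\pi^*$ outside $T$, and fix $y=y^*$ on $a_1$ and on the arcs of $T$. Let all other potentials and resistances range within a factor of two of their reference values. For small $\delta$, each $(t_1,t_2)$ extends to exactly one feasible $(x,y,\pi)$. Indeed, the equations (1a) on $T$ allow only a common shift $w_1$ of its potentials. The equation of $a_1$ determines $w_1$ as a function of $t_1$. The remaining equations determine the free resistances.

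Put $w_2=|x_{a_2}|^{-\alpha}-|x_{a_2}^*|^{-\alpha}$. Both maps $t_k\mapsto w_k$ are semialgebraic and analytic, with nonzero derivative at $0$. So $\phi=(x,y,\pi)$ is a function of $(w_1,w_2)$ on a small rectangle $X$, and $\operatorname{conv}\phi(X)$ is a projection of $\mathcal F$.

It remains to verify (8). The non-tree arc of $C_k$ is one of the eight pieces of an original pipe, and these pieces lie only on $C_k$. The inner six have no end in $T$, because $T$ meets the cycles only in nodes of degree at least three. On these six arcs,

$$y_a=y_a^*\,(1\pm t_k/x_a^*)^{-\alpha}.$$

By (9), $W$ contains a rich space in $t_k$, and hence in $w_k$. Finally,

$$y_{a_2}=(\kappa\pm w_1)(\kappa'+w_2)$$

with constants $\kappa,\kappa'$. So $W$ contains $w_1w_2$ up to an affine function, and the rich spaces correct this affine function to order six. Lemma 5.1 completes the proof. ∎

## 7 Conclusion

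We determined thresholds for the exact semidefinite convexification of the expansion planning problem. Subdivision preserves the circuit rank and the property of being a cactus, so each row of the following table is an equivalence.

| Set | Exponent and networks | Representable for all data if and only if |
|---|---|---|
| $\mathcal K$ | $\alpha=2$, maximum degree at most three | each block has circuit rank at most three or reduces to $R(2,2,2,1)$ |
| $\mathcal K$ | rational noninteger $\alpha>1$, all subdivisions | each block has circuit rank at most one |
| $\mathcal F$ | rational $\alpha>1$, all subdivisions | the network has circuit rank at most one |

Beyond these thresholds, there are instances on which no finite level of any semidefinite hierarchy describes the hull. This does not preclude good approximate formulations or separation routines.

For $\alpha=2$ and junctions of higher degree, our classification is not complete. It does not cover blocks of circuit rank at least four that reduce to two nodes or to $R(n,2,1)$. We also do not treat the simultaneous hull for integer exponents $\alpha\ge3$. A further question is how quickly the size of an approximate formulation must grow with its accuracy on the networks that have no exact one.
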